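# A Direct Converse for Multi-Sensor Hypothesis Testing in the Low-Power Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors with finite-alphabet observations report to a decision center over a memoryless multiple-access channel (MAC) under sublinear cost budgets. The main theorem of Bouette and Wigger states that if the channel's likelihood ratios are subexponential on a set of outputs of probability tending to one, then the Stein-exponent is that of the decision center's local test. We prove this theorem in full, for every type-I threshold below one, by a single change of measure. The proof uses no auxiliary test, no derandomization and no appeal to Stein's lemma. Its only tool is the weak law of large numbers. We also shorten the application to generalized Gaussian noise and give a self-contained derivation of the exponents of discrete MACs. For discrete MACs that are not fully connected, this derivation assumes a strictly positive alternative distribution.

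**Index Terms.** Distributed detection, Stein-exponent, strong converse, change of measure, sublinear cost.

## I. Introduction

A sensor that runs for years on one battery can spend very little energy per observation. It is natural to ask whether such a sensor still helps a decision center that has observations of its own and must choose between two hypotheses. We measure performance by the Stein-exponent: the best exponential decay rate of the type-II error probability when the type-I error probability is asymptotically at most $\epsilon<1$. If the center works alone, this exponent is the divergence between the two laws of its observation [2, Sec. 11.8].

Testing over rate-limited noiseless links was studied by Ahlswede and Csiszár [3] and by Han [4]. For links of zero rate and a strictly positive alternative distribution, Shalaby and Papamarcou [5] used the blowing-up lemma to show that Han's one-bit typicality scheme is optimal.

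Noisy channels were considered in [6], [7]. In particular, Sreekumar and Gündüz [6, App. C] showed by a typical-set argument that a discrete channel of zero capacity leaves the local exponent unchanged. Bounhar, Sarkiss and Wigger [8] reached the same conclusion for one sensor and a fully-connected discrete channel, when the number of channel uses or the cost of every codeword is sublinear. Their short converse for few channel uses [8, App. A] bounds the probability of each output sequence from below, and therefore needs a finite output alphabet.

The closest work is that of Bouette and Wigger [1], whose main theorem covers two sensors and both discrete and continuous channels. Their converse constructs a second testing problem in which the center simulates the channel output. It transfers both error probabilities to that problem, removes the simulation's randomness by a separate proposition, and then invokes the strong converse of Stein's lemma. We know of no other proof of the theorem.

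In this paper we work with the original test throughout. The likelihood ratio of everything the center sees is the product of a local factor and a channel factor. The law of large numbers bounds the first, and the hypothesis of the theorem bounds the second. Multiplying the two bounds gives the converse. Restricting to a typical set is the textbook argument of [2, Sec. 11.8], and averaging the channel bound over the inputs is a step of [1, Sec. V]. Our observation is that these two steps, taken together, make the rest of the proof in [1] unnecessary.

The exponent formulas below are all due to [1], and our contribution is their proofs. Sections II and III give the notation and the model, and Section IV states the following results.

- The main theorem of [1], proved at full strength in Section V.
- Its application to generalized Gaussian noise, proved in Section VI by one argument for all $p>0$.
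- The exponents of discrete MACs, proved in Section VII without the converse of [5] or the blowing-up lemma. For channels that are not fully connected we keep the positivity assumption of [5].

Section VIII concludes. The proof of the main theorem uses neither the later sections nor the appendices.

## II. Notation

We write $u^n=(u_1,\dots,u_n)$ and use capitals for random variables. The $n$-fold product of a distribution $P$ is $P^{\otimes n}$, and $D(P\|Q)$ is the Kullback–Leibler divergence in nats. For probability mass functions (pmfs), $P\ll Q$ means that $P$ vanishes wherever $Q$ does. The type of a sequence is its empirical pmf. For $p>0$, we put $\|a^n\|_p^p=\sum_i|a_i|^p$. All sets and functions are assumed measurable.

## III. General Model

Sensor $\ell\in\{1,2\}$ observes $U_\ell^n$, and the decision center observes $V^n$. The triples $(U_{1,i},U_{2,i},V_i)$ take values in a finite set. They are independent, with law $P_{U_1,U_2,V}$ under $H=0$ and law $Q_{U_1,U_2,V}$ under $H=1$, where $P_{U_1,U_2,V}\ll Q_{U_1,U_2,V}$. We write $\mathbb P_h$ for probability under $H=h$.

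Sensor $\ell$ has a cost function $c_\ell\colon\mathcal X_\ell\to[0,\infty)$ that vanishes at exactly one symbol, called $0$. Its budget satisfies
$$
\Gamma_\ell(n)\to\infty,\qquad \Gamma_\ell(n)/n\to0. \tag{1}
$$
A pair $\mathbf x=(x_1^n,x_2^n)$ is *admissible* if $\sum_i c_\ell(x_{\ell,i})\le\Gamma_\ell(n)$ for $\ell=1,2$. The sensors send $\mathbf X=(f_1(U_1^n),f_2(U_2^n))$, which must always be admissible.

Given the observations and $\mathbf X=\mathbf x$, the output $Y^n$ has law
$$
W_n(\cdot\,|\mathbf x)\triangleq P_{Y|X_1,X_2}^{\otimes n}(\cdot\,|x_1^n,x_2^n)
$$
under either hypothesis. The channel alphabets need not be finite. The center declares $\hat H=g(Y^n,V^n)$, and its error probabilities are
$$
\alpha_n=\mathbb P_0[\hat H=1],\qquad \beta_n=\mathbb P_1[\hat H=0].
$$

**Definition 1.** For $\epsilon\in[0,1)$, the Stein-exponent $\theta^*_{\mathrm{sublin}}$ is the supremum of $\liminf_n-\frac1n\ln\beta_n$ over all sequences of schemes $(f_1,f_2,g)$ with $\limsup_n\alpha_n\le\epsilon$.

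## IV. Results

Throughout, $\epsilon\in[0,1)$ is arbitrary and the budgets satisfy (1).

**Theorem 1** ([1, Theorem 1]). *Suppose there are sets $\mathcal D_n\subseteq\mathcal Y^n$ with the following two properties. For every sequence of encoders,*
$$
\lim_{n\to\infty}\mathbb P_0[Y^n\notin\mathcal D_n]=0. \tag{2}
$$
*For every choice, at each $n$, of admissible $\mathbf x,\tilde{\mathbf x}$ and of $y^n\in\mathcal D_n$,*
$$
\limsup_{n\to\infty}-\frac1n\ln\frac{\mathrm dW_n(\cdot\,|\mathbf x)}{\mathrm dW_n(\cdot\,|\tilde{\mathbf x})}(y^n)\le0. \tag{3}
$$
*Then*
$$
\theta^*_{\mathrm{sublin}}=D(P_V\|Q_V).
$$

*Proof:* See Section V.

**Remark 1.** Conditions (2) and (3) are conditions (12) and (13) of [1]. The first is needed only under $H=0$. The proof makes no use of the number of sensors or of the channel being memoryless.

### A. Generalized Gaussian channels

Let $Y_i=h_1x_{1,i}+h_2x_{2,i}+Z_i$, with real inputs and fixed real gains $h_1,h_2$. The noise variables are independent of each other and of the observations. Each has density proportional to $\exp(-|z|^p/(2\sigma^p))$, where $p,\sigma>0$. The costs are $c_\ell(x)=|x|^p$.

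**Theorem 2** ([1, Theorem 2]). *For this channel and every $p>0$, we have $\theta^*_{\mathrm{sublin}}=D(P_V\|Q_V)$.*

*Proof:* See Section VI.

### B. Discrete memoryless channels

Let $\mathcal X_1,\mathcal X_2,\mathcal Y$ be finite. Call Sensor $\ell$ *sparse* if some change of $x_\ell$ alone changes the support of $P_{Y|X_1,X_2}(\cdot\,|x_1,x_2)$. Let $S$ be the set of sparse sensors. Once outputs that never occur are deleted, the cases $S=\emptyset,\{1,2\},\{1\},\{2\}$ are the classes $\mathcal C_{\text{full}}$, $\mathcal C_{\text{sparse}}$, $\mathcal C_{\text{sparse-full}}$, $\mathcal C_{\text{full-sparse}}$ of [1].

Write $U_S=(U_\ell)_{\ell\in S}$ and
$$
E_S\triangleq\min\Big\{D(\tilde P_{U_S,V}\|Q_{U_S,V}):\ \tilde P_V=P_V,\ \ \tilde P_{U_\ell}=P_{U_\ell}\text{ for all }\ell\in S\Big\}.
$$

**Theorem 3** (cf. [1, Theorem 3]).

1) *If $S=\emptyset$, then $\theta^*_{\mathrm{sublin}}=D(P_V\|Q_V)$.*
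2) *If $S\ne\emptyset$ and $Q_{U_S,V}$ is strictly positive, then $\theta^*_{\mathrm{sublin}}=E_S$.*

*Proof:* See Section VII.

**Remark 2.** In [1], the formulas in 2) are stated assuming only $P_{U_1,U_2,V}\ll Q_{U_1,U_2,V}$, but their converses are deduced from [5], which assumes positivity. We do not prove 2) without positivity. Appendix B shows that doing so would settle a problem on corner-free sets left open in [14]. Theorems 1 and 2 and part 1) need no positivity.

## V. Proof of Theorem 1

Put $\theta_0=D(P_V\|Q_V)$, which is finite. Fix $\delta>0$ and let
$$
\mathcal T_n\triangleq\Big\{v^n:\ e^{n(\theta_0-\delta)}Q_V^{\otimes n}(v^n)<P_V^{\otimes n}(v^n)\le e^{n(\theta_0+\delta)}Q_V^{\otimes n}(v^n)\Big\}. \tag{4}
$$
Each $v^n\in\mathcal T_n$ has positive probability under both hypotheses. The weak law of large numbers, applied to $\ln(P_V(V_i)/Q_V(V_i))$, gives $\mathbb P_0[V^n\in\mathcal T_n]\to1$.

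*Achievability:* Let the sensors send zeros, and declare $\hat H=0$ exactly when $V^n\in\mathcal T_n$. Then $\alpha_n\to0$, and $\beta_n\le e^{-n(\theta_0-\delta)}$ by (4).

*Converse:* For all large $n$, the derivative in (3) is at least $e^{-n\delta}$ for all admissible $\mathbf x,\tilde{\mathbf x}$ and all $y^n\in\mathcal D_n$. Otherwise, choosing a violating triple at infinitely many $n$ would contradict (3). Integrating gives
$$
W_n(\mathcal B|\tilde{\mathbf x})\le e^{n\delta}\,W_n(\mathcal B|\mathbf x),\qquad\mathcal B\subseteq\mathcal D_n .
$$
Take any schemes with $\limsup_n\alpha_n\le\epsilon$, and let $v^n\in\mathcal T_n$. Average $\tilde{\mathbf x}$ over the law of $\mathbf X$ given $V^n=v^n$ under $H=0$, and average $\mathbf x$ over the corresponding law under $H=1$. This yields
$$
\mathbb P_0[Y^n\in\mathcal B\mid V^n=v^n]\le e^{n\delta}\,\mathbb P_1[Y^n\in\mathcal B\mid V^n=v^n]. \tag{5}
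$$
With $\mathcal B(v^n)\triangleq\{y^n\in\mathcal D_n:g(y^n,v^n)=0\}$, we obtain
$$
\begin{aligned}
1-\alpha_n-o(1)
&\le\sum_{v^n\in\mathcal T_n}P_V^{\otimes n}(v^n)\,\mathbb P_0[Y^n\in\mathcal B(v^n)\mid V^n=v^n]\\
&\le e^{n(\theta_0+2\delta)}\sum_{v^n\in\mathcal T_n}Q_V^{\otimes n}(v^n)\,\mathbb P_1[Y^n\in\mathcal B(v^n)\mid V^n=v^n]\\
&\le e^{n(\theta_0+2\delta)}\beta_n .
\end{aligned} \tag{6}
$$
The first line discards the events $V^n\notin\mathcal T_n$ and $Y^n\notin\mathcal D_n$, whose $\mathbb P_0$-probabilities vanish. The second multiplies the upper bound in (4) by (5). The third holds because $Y^n\in\mathcal B(V^n)$ implies $\hat H=0$.

The left side of (6) has lower limit at least $1-\epsilon>0$, so $\limsup_n-\frac1n\ln\beta_n\le\theta_0+2\delta$. Letting $\delta\to0$ in both parts proves the theorem. ∎

## VI. Proof of Theorem 2

We verify (2) and (3). We use an elementary inequality familiar from the Brezis–Lieb lemma [9]: for every $p,\eta>0$ there is a finite $C_{p,\eta}$ such that
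$$
\big||y-b|^p-|y|^p\big|\le\eta|y|^p+C_{p,\eta}|b|^p,\qquad y,b\in\mathbb R. \tag{7}
$$
The case $b=0$ is trivial, and scaling reduces all other cases to $b=1$. The function $\big||y-1|^p-|y|^p\big|-\eta|y|^p$ is continuous and tends to $-\infty$ as $|y|\to\infty$. It is therefore bounded above, which proves (7).

For admissible $\mathbf x$, put $b^n=h_1x_1^n+h_2x_2^n$. Since $|a+b|^p\le2^p(|a|^p+|b|^p)$,
$$
\|b^n\|_p^p\le s_n\triangleq2^p\big(|h_1|^p\Gamma_1(n)+|h_2|^p\Gamma_2(n)\big)=o(n).
$$
Let $K=2^p(\mathbb E|Z_1|^p+1)<\infty$ and $\mathcal D_n=\{y^n:\|y^n\|_p^p\le Kn\}$. We always have $\|Y^n\|_p^p\le2^p(s_n+\|Z^n\|_p^p)$, so the weak law of large numbers gives (2).

Now let $\tilde b^n$ correspond to another admissible pair $\tilde{\mathbf x}$. On $\mathcal D_n$, the logarithm of the density ratio in (3) has absolute value
$$
\frac{\big|\,\|y^n-b^n\|_p^p-\|y^n-\tilde b^n\|_p^p\,\big|}{2\sigma^p}\le\frac{\eta Kn+C_{p,\eta}s_n}{\sigma^p},
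$$
where we used (7) to compare each term with $\|y^n\|_p^p$. Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. This gives (3), and Theorem 1 applies. ∎

## VII. Proof of Theorem 3

We start with two counting facts, also used in [1], [8]. The alphabets are finite and nonzero symbols have positive cost, so an admissible pair differs from $(0,0)$ in at most $k_n=o(n)$ positions. The number $M_n$ of admissible pairs thus satisfies
$$
M_n\le\binom n{k_n}|\mathcal X_1\times\mathcal X_2|^{k_n}=e^{o(n)}.
$$
Let $\gamma$ be the smallest positive transition probability of the channel. Two admissible pairs differ in at most $2k_n$ positions. If they agree on the inputs of the sparse sensors, their output supports agree at every position. Hence, for all $y^n$,
$$
W_n(y^n|\mathbf x)\ge\gamma^{2k_n}W_n(y^n|\tilde{\mathbf x})\quad\text{whenever }x_\ell^n=\tilde x_\ell^n\text{ for all }\ell\in S. \tag{8}
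$$

### A. Proof of 1)

All input pairs have the same output support $\mathcal Y_0$. By (8), Theorem 1 applies with $\mathcal D_n=\mathcal Y_0^n$. ∎

### B. Proof of 2)

*Converse:* We use the following bound, proved in Appendix A.

**Proposition 1.** *Let $Q$ be a strictly positive pmf on a finite product $\mathcal Z_1\times\dots\times\mathcal Z_m$, and let $P_j$ be a pmf on $\mathcal Z_j$. Let $E$ be the minimum of $D(\tilde P\|Q)$ over all $\tilde P$ with marginals $P_1,\dots,P_m$. For every $\delta>0$ there is $C>0$ such that, for all $n$ and all $\mathcal A_j\subseteq\mathcal Z_j^n$,*
$$
Q^{\otimes n}(\mathcal A_1\times\dots\times\mathcal A_m)\ge e^{-n(E+\delta)}\prod_{j=1}^mP_j^{\otimes n}(\mathcal A_j)^C .
$$

Take any schemes with $\limsup_n\alpha_n\le\epsilon$. Put $\kappa=(1-\epsilon)/3$ and
$$
\phi(\mathbf x,v^n)\triangleq W_n(\{y^n:g(y^n,v^n)=0\}\,|\,\mathbf x).
$$
For large $n$, the variable $\phi(\mathbf X,V^n)\in[0,1]$ has mean $1-\alpha_n\ge2\kappa$ under $H=0$. Thus $\mathbb P_0[\phi(\mathbf X,V^n)\ge\kappa]\ge\kappa$, and some admissible $\tilde{\mathbf x}$ satisfies
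$$
\mathbb P_0[\mathbf X=\tilde{\mathbf x},\ \phi(\tilde{\mathbf x},V^n)\ge\kappa]\ge\kappa/M_n .
$$
Each of the sets $\mathcal A_0=\{v^n:\phi(\tilde{\mathbf x},v^n)\ge\kappa\}$ and $\mathcal A_\ell=f_\ell^{-1}(\tilde x_\ell^n)$, $\ell\in S$, therefore has probability at least $\kappa/M_n$ under $H=0$.

If $V^n\in\mathcal A_0$ and $U_\ell^n\in\mathcal A_\ell$ for all $\ell\in S$, then (8) gives $\phi(\mathbf X,V^n)\ge\kappa\gamma^{2k_n}$. Applying Proposition 1 to $Q_{U_S,V}$ and these at most three sets yields
$$
\beta_n\ge\kappa\gamma^{2k_n}(\kappa/M_n)^{3C}e^{-n(E_S+\delta)}=e^{-n(E_S+\delta)-o(n)}.
$$
Letting $\delta\to0$ proves the converse.

*Achievability:* We use the scheme of [1], which builds on [4], [8]. For each $\ell\in S$, choose an output $y_\ell$ and two input pairs that differ only in coordinate $\ell$, such that $y_\ell$ is possible under the first pair and impossible under the second. Reserve a separate slot of $m_n$ channel uses for each such $\ell$. Here $m_n\to\infty$ slowly enough that $2m_n\le n$ and any $2m_n$ symbols fit within each budget. Zeros are sent outside the slots.

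Fix $\mu>0$. Call an observation *typical* if every entry of its type is within $\mu$ of its marginal law under $H=0$. Throughout slot $\ell$, the sensors send the first pair if $U_\ell^n$ is typical and the second pair otherwise. Only Sensor $\ell$ needs to know which case holds. The center declares $\hat H=0$ exactly when $V^n$ is typical and $y_\ell$ appears in slot $\ell$ for every $\ell\in S$.

The law of large numbers gives $\alpha_n\le o(1)+2(1-\gamma)^{m_n}\to0$. Moreover, $\hat H=0$ forces $V^n$ and every $U_\ell^n$ with $\ell\in S$ to be typical. There are polynomially many joint types, and a joint type $\tilde P$ has probability at most $e^{-nD(\tilde P\|Q_{U_S,V})}$ under $H=1$ [2, Sec. 11.1]. The exponent is therefore at least the minimum of $D(\tilde P\|Q_{U_S,V})$ over pmfs whose marginals are within $\mu$ of the prescribed ones. By compactness and continuity, this minimum tends to $E_S$ as $\mu\to0$. ∎

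## VIII. Summary and Discussion

The main theorem of [1] follows from the three lines of (6). On an event of probability tending to one under $H=0$, the channel output multiplies the center's likelihood ratio by at most $e^{n\delta}$, for any $\delta>0$. Such a factor cannot change the Stein-exponent. The same computation handles every $\epsilon<1$, so no separate strong converse is needed.

For generalized Gaussian noise, inequality (7) replaces the separate treatments of $p\le1$ and $p>1$. For discrete channels with a sparse sensor and a strictly positive alternative, one product-set bound covers all three connectivity classes. Whether those three formulas hold under absolute continuity alone is not resolved here.

## Appendix A: Proof of Proposition 1

The proof couples the sequences letter by letter, as Marton does in [10]. The same device underlies the tensorization of reverse Brascamp–Lieb inequalities [11], [12], a family to which Proposition 1 belongs. A related coupling is used for distributed testing in [13].

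For pmfs $r=(r_1,\dots,r_m)$, let $F(r)$ be the minimum of $D(\tilde P\|Q)$ over all $\tilde P$ with these marginals. We first show that, for a suitable $C$ and all $r$,
$$
F(r)\le E+\delta+C\sum_jD(r_j\|P_j). \tag{9}
$$
Let $L=\max_z\ln(1/Q(z))$, so that $D(\tilde P\|Q)\le L$ for every $\tilde P$. Choose $t\in(0,1)$ with $tL\le\delta$. Let $\rho$ be the smallest positive entry of the $P_j$, and put $C=1+L/(2t^2\rho^2)$.

- Suppose $r_j\ge(1-t)P_j$ entrywise for every $j$. Write $r_j=(1-t)P_j+ts_j$ with pmfs $s_j$. Mix a minimizer for $E$ with $s_1\otimes\dots\otimes s_m$, using weights $1-t$ and $t$. Convexity gives $F(r)\le(1-t)E+tL\le E+\delta$.
- Otherwise, $P_j(a)-r_j(a)>t\rho$ for some $j$ and $a$. Pinsker's inequality gives $D(r_j\|P_j)\ge2t^2\rho^2$, so $F(r)\le L\le C\,D(r_j\|P_j)$.

This proves (9).

We may assume that every $P_j^{\otimes n}(\mathcal A_j)$ is positive. Let $\nu_j=P_j^{\otimes n}(\cdot\,|\mathcal A_j)$. Generate $(Z_1^n,\dots,Z_m^n)$ one time step at a time. At time $i$, let $r_{j,i}$ be the conditional law under $\nu_j$ of the $i$-th letter given the prefix $Z_j^{i-1}$. Draw $(Z_{1,i},\dots,Z_{m,i})$ from a pmf attaining $F(r_{1,i},\dots,r_{m,i})$.

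Given the entire past, $Z_{j,i}$ has law $r_{j,i}$, which depends only on $Z_j^{i-1}$. Hence $Z_j^n\sim\nu_j$, and the joint law $\nu$ is supported on $\mathcal A_1\times\dots\times\mathcal A_m$. Consequently,
$$
\begin{aligned}
-\ln Q^{\otimes n}(\mathcal A_1\times\dots\times\mathcal A_m)
&\le D(\nu\|Q^{\otimes n})\\
&=\sum_{i=1}^n\mathbb E\,F(r_{1,i},\dots,r_{m,i})\\
&\le n(E+\delta)+C\sum_jD(\nu_j\|P_j^{\otimes n}).
\end{aligned}
$$
The first line is the log-sum inequality, and the second is the chain rule. The third uses (9) and the chain rule for each $\nu_j$. Since $D(\nu_j\|P_j^{\otimes n})=-\ln P_j^{\otimes n}(\mathcal A_j)$, the proposition follows. ∎

## Appendix B: The Positivity Assumption in Theorem 3

A *corner* in $\mathbb F_2^n\times\mathbb F_2^n$ is a triple $(a,b),(a+w,b),(a,b+w)$ with $w\ne0$. Let $R_n$ be the largest size of a corner-free set. Products of corner-free sets are corner-free, so $\Theta=\lim_nR_n^{1/n}\le4$ exists. Whether $\Theta<4$ is left open in [14]. We show that if part 2) of Theorem 3 held under absolute continuity alone, then $\Theta<4$. The argument uses the coloring protocol of Chandra, Furst and Lipton [15].

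Suppose $\Theta=4$, and put $N=\lceil2n4^n/R_n\rceil=e^{o(n)}$. Take $N$ independent uniform translates of a largest corner-free set. The expected number of uncovered points is at most $4^ne^{-2n}<1$. Hence there is an $N$-coloring $\chi$ of $\mathbb F_2^n\times\mathbb F_2^n$ with no monochromatic corner.

Let $U_1=(B,C)$, $U_2=(A,C)$ and $V=(A,B)$. The triple $(A,B,C)$ is uniform on $\mathbb F_2^3$ under $H=1$, and uniform on the solutions of $A+B+C=0$ under $H=0$. Absolute continuity holds. Each of $U_1,U_2,V$ is uniform under both hypotheses, so $E_{\{1,2\}}=0$.

Use the channel $Y=(X_1,X_2)$ with binary inputs, costs $c_\ell(x)=x$, and budgets $\lceil\log_2N\rceil$, which satisfy (1). Write $a,b,c$ for the three length-$n$ sequences. For large $n$, the sensors can send $\chi(b+c,b)$ and $\chi(a,a+c)$. The center declares $\hat H=0$ exactly when both colors equal $\chi(a,b)$.

With $w=a+b+c$, the three points are $(a+w,b)$, $(a,b+w)$ and $(a,b)$. Their colors agree exactly when $w=0$. Thus $\alpha_n=0$ and $\beta_n=2^{-n}$, so $\theta^*_{\mathrm{sublin}}\ge\ln2>E_{\{1,2\}}$ and the formula would fail. ∎

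## References

[1] C. Bouette and M. Wigger, "Multi-sensor distributed hypothesis testing in the low-power regime," arXiv:2511.00645, 2025.

[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[3] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, pp. 533–542, 1986.

[4] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, no. 6, pp. 759–772, 1987.

[5] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, pp. 254–267, 1992.

[6] S. Sreekumar and D. Gündüz, "Distributed hypothesis testing over discrete memoryless channels," arXiv:1802.07665, 2018.

[7] S. Salehkalaibar and M. Wigger, "Distributed hypothesis testing based on unequal-error protection codes," arXiv:1806.05533, 2018.

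[8] A. Bounhar, M. Sarkiss, and M. Wigger, "Distributed detection under stringent resource constraints," arXiv:2601.07989, 2026. Presented in part at the 2025 IEEE Information Theory Workshop.

[9] H. Brezis and E. Lieb, "A relation between pointwise convergence of functions and convergence of functionals," *Proc. Amer. Math. Soc.*, vol. 88, no. 3, pp. 486–490, 1983.

[10] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, pp. 445–446, 1986.

[11] J. Liu, T. A. Courtade, P. Cuff, and S. Verdú, "Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse," arXiv:1702.06260, 2017.

[12] L. Yu, "Strong Brascamp–Lieb inequalities," arXiv:2102.06935, 2021.

[13] H. Wu and S. Watanabe, "Distributed hypothesis testing against dependence," arXiv:2608.24403, 2026.

[14] M. Christandl, O. Fawzi, H. Ta, and J. Zuiddam, "Larger corner-free sets from combinatorial degenerations," arXiv:2111.08262, 2021.

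[15] A. K. Chandra, M. L. Furst, and R. J. Lipton, "Multi-party protocols," in *Proc. 15th ACM Symp. Theory of Computing*, 1983, pp. 94–99.
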